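# An Optimal Algorithm and a Matching Lower Bound for Minimax Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems require a stationary point of $\Phi(x)=\max_y\frac1n\sum_{i=1}^nf_i(x,y)$, where the average is nonconvex in $x$ and strongly concave in $y$. We determine the complexity of this task when every loss $f_i$ is $L$-smooth and concave in $y$. For condition number $\kappa$ and initial gap $\Delta$, our algorithm finds an $\varepsilon$-stationary point with $\mathcal O(\sqrt{n\kappa}\,L\Delta\varepsilon^{-2})$ gradient evaluations, plus a term independent of $\varepsilon$. We prove a matching lower bound for all randomized algorithms, all $n\ge2$ and all $\kappa\ge1$. We also show that this rate requires concavity of the individual losses. Without it, the factor $\sqrt{n\kappa}$ grows to at least $\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}$.

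## 1 Introduction

Robust learning, AUC maximization and policy evaluation with nonlinear models all lead to minimax problems whose objective is an empirical mean:

$$\min_{x\in\mathbb R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f=\frac1n\sum_{i=1}^nf_i .\tag{1}$$

Here $\mathcal Y\subseteq\mathbb R^{d_y}$ is closed and convex, and $f$ is nonconvex in $x$ and $\mu$-strongly concave in $y$. The goal is to make $\|\nabla\Phi(x)\|$ at most $\varepsilon$ with few evaluations of the gradients $\nabla f_i$.

Let $L$ be the smoothness constant, $\kappa=L/\mu$, and $\Delta$ the initial suboptimality. Two special cases are well understood. For $n=1$ the complexity is $\tilde\Theta(\sqrt\kappa L\Delta\varepsilon^{-2})$ (Lin et al., 2020b; Li et al., 2021; Zhang et al., 2021). Without the variable $y$, recursive variance reduction achieves $\mathcal O(n+\sqrt nL\Delta\varepsilon^{-2})$ (Fang et al., 2018).

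One may hope that the two square roots multiply. Zhang et al. (2021) proved a lower bound with factor $\sqrt{n\kappa}$ for $\kappa\gtrsim n$, but their algorithm has factor $n+n^{3/4}\sqrt\kappa$. Their lower bound is also stated under *mean-square* smoothness, which allows a single loss to have smoothness $\sqrt nL$. For losses that are *individually* smooth, the lower bound of Han et al. (2024) has factor $\sqrt\kappa$. To our knowledge, the complexity under this standard assumption has remained open.

**Contributions.** Section 2 introduces RAMA, a variance-reduced method for (1). Section 3 proves that the leading term of its complexity is $\sqrt{n\kappa}L\Delta\varepsilon^{-2}$, with no logarithmic factor and no restriction on how $x$ and $y$ are coupled. Section 4 proves that no randomized algorithm does better. It also proves a polynomially larger lower bound when only the average is concave. Table 1 compares the rates.

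| Result | Coefficient of $L\Delta\varepsilon^{-2}$ | Smoothness | Scope |
|---|---|---|---|
| SREDA (Luo et al., 2020) | $\mathcal O(\sqrt n\kappa^2)$ | mean-square | $n\ge\kappa^2$ |
| Catalyst (Zhang et al., 2021) | $\tilde{\mathcal O}(n+n^{3/4}\sqrt\kappa)$ | mean-square | |
| Zhang et al. (2021) | $\Omega(\sqrt{n\kappa})$ | mean-square | span methods, large $\kappa$ |
| Han et al. (2024) | $\Omega(\sqrt\kappa)$ | individual | span methods, large $\kappa$ |
| **Corollary 3.5** | $\mathcal O(\sqrt{n\kappa})$ | individual | concave losses |
| **Theorem 2** | $\Omega(\sqrt{n\kappa})$ | individual | concave losses, all methods |
| **Theorem 3** | $\Omega(\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\})$ | individual | concave average, all methods |

*Table 1: Leading terms of complexity bounds for (1). Two further recent works are discussed below.*

**Related work.** The closest recent works are Zhou (2026) and Peng et al. (2026), which sharpen the finite-sum bounds for (1). The latter allows proximal oracles and measures smoothness in mean square. The former also treats bilinear couplings, and notes in its Appendix E.4 that its bounds for them do not match at intermediate condition numbers. Theorem 2 covers every condition number and uses bilinear instances. We claim no novelty for its case $\kappa=\mathcal O(1)$, which is a statement about minimization. By Theorem 3, our upper bound is unattainable under mean-square smoothness alone. For convex–concave sums with separable structure, sharper rates were obtained by Jin et al. (2022).

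Our algorithm uses several known devices.

- The slowly moving proximal center comes from smoothed gradient descent–ascent (Zhang et al., 2020; Yang et al., 2022).
- The inner estimator is that of SVRG (Johnson and Zhang, 2013). Its variance is cancelled by a Bregman term, as in Katyusha (Allen-Zhu, 2017). Its anchor differs from its starting point, as in Carmon et al. (2022).
- Anchor gradients are updated by the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018). Dagréou et al. (2024) apply this recursion to all directions of a bilevel problem and analyze it through function-value gaps, as we do here.
- Our restart period and batch size have the same orders as those of Zhou and Niu (2026), who use a curvature-dependent error bound to obtain the factor $\sqrt n\kappa^{7/2}$ for bilevel problems.

Our lower bound uses gated chains (Carmon et al., 2020), one chain per component (Woodworth and Srebro, 2016), and dual chains placed between primal variables (Li et al., 2021; Zhang et al., 2021). Conditioning a random matrix on adaptive products is standard in matrix–vector lower bounds (Simchowitz et al., 2018).

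**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\Pi_K$ is the projection onto $K$. The initial point is $(x^0,y^0)$ with $y^0\in\mathcal Y$. We are given $\Delta>0$ and $\Delta_y\ge0$ such that $\Phi(x^0)-\inf\Phi\le\Delta$ and $\Phi(x^0)-f(x^0,y^0)\le\Delta_y$.

## 2 RAMA: an Optimal Algorithm for Minimax Empirical Risk Minimization

This section describes RAMA (Recursive Accelerated Minimax Algorithm). All proofs are in the appendices.

### 2.1 Assumptions

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{d_x}\times\mathbb R^{d_y}$.

**Assumption 2.2.** For every $x$, each $f_i(x,\cdot)$ is concave on $\mathbb R^{d_y}$, and $f(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$.

Under these assumptions $\Phi$ is $(1+\kappa)L$-smooth, and $\nabla\Phi(x)$ equals $\nabla_xf$ evaluated at the inner maximizer (Lin et al., 2020a).

In Sections 2 and 3 and Appendix A we divide $f$ by $L$, so that $L=1$ and $\mu=1/\kappa$. Decreasing $\mu$ if necessary, we also assume $\kappa\ge4$.

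### 2.2 Proximal Approximation

For a center $z\in\mathbb R^{d_x}$, the function $g_z(x,y)=f(x,y)+\|x-z\|^2$ is $1$-strongly convex in $x$. Let $(x_z,y_z)$ be its saddle point on $\mathbb R^{d_x}\times\mathcal Y$, and set

$$p_z(y)=\arg\min_xg_z(x,y),\qquad\Psi_z(y)=\min_xg_z(x,y),\qquad P(z)=g_z(x_z,y_z).$$

Then $P(z)=\min_x\{\Phi(x)+\|x-z\|^2\}$ and $\nabla\Phi(x_z)=2(z-x_z)$. It therefore suffices to follow the saddle point while $z$ descends on $P$.

The algorithm keeps a *state* $S=(\tilde x,\tilde y,w)$, where $\tilde y\in\mathcal Y$ and $w$ is a momentum variable. Given $\alpha\in(0,\frac12]$, its extrapolated point is $\hat y=(1-\alpha)\tilde y+\alpha w$. Its tracking error is

$$\mathcal E_z(S)=P(z)-\Psi_z(\tilde y)+\frac14\|\tilde x-p_z(\tilde y)\|^2+\frac{\mu(1+\alpha)}2\|w-y_z\|^2 .$$

To a state we attach the *anchor directions*

$$D_i(S)=\big(\nabla_xf_i(\tilde x,\hat y),\ \nabla_yf_i(\tilde x,\tilde y)\big),\qquad D(S)=\frac1n\sum_iD_i(S),$$

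measured in the norm $\|(a,a')\|_*^2=\|a\|^2+\kappa\|a'\|^2$.

**Proposition 2.3.** For all $z$ and $S$,

$$\|\tilde x-x_z\|^2\le8\mathcal E_z(S),\qquad\frac1n\sum_i\|D_i(S)-\nabla f_i(x_z,y_z)\|_*^2\le24\kappa\,\mathcal E_z(S).$$

Smoothness alone would give $\kappa^2$ in the second inequality. Concavity of the losses saves one factor $\kappa$.

### 2.3 The Algorithm

Let $M=\min\{n,\lfloor\kappa/4\rfloor\}$, and set

$$\alpha=\sqrt{M/\kappa},\quad N=2^{14}M,\quad\eta=2^{-13},\quad\lambda=\frac1{2M},\quad\gamma=\frac1{128M},\quad\beta=\frac\alpha{256},$$

$$q=\big\lceil\sqrt{n/\kappa}\,\big\rceil,\qquad b=\Big\lceil\frac{2^{14}\kappa(q-1)}\alpha\Big\rceil,\qquad J=\Big\lceil\frac2\alpha\log\big(9\kappa^2(1+\Delta_y/\Delta)\big)\Big\rceil .$$

The numerical constants are not optimized. An *epoch* improves the state using an estimate $\hat D=(\hat D^x,\hat D^y)$ of $D(S)$. It is called *exact* if $\hat D=D(S)$.

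> **Epoch$(S,z,\hat D)$.** Set $x_1=\tilde x$ and $y_0=\hat y$. For $s=1,\dots,N$, draw $i,j\in[n]$ independently and uniformly, and compute
>
> $$\begin{aligned}G^y_s&=\hat D^y+\nabla_yf_i(x_s,y_{s-1})-\nabla_yf_i(\tilde x,\tilde y),\\ y_s&=\Pi_{\mathcal Y}\Big(\frac{y_{s-1}+\eta G_s^y+\eta\lambda\hat y}{1+\eta\lambda}\Big),\\ G^x_s&=\hat D^x+\nabla_xf_j(x_s,y_s)-\nabla_xf_j(\tilde x,\hat y)+2(x_s-z),\\ x_{s+1}&=x_s-\gamma G_s^x.\end{aligned}$$
>
> Let $\tilde x^+$, $\tilde y^+$ and $\underline y$ be the averages of $x_s$, $y_s$ and $y_{s-1}$ over $s\in[N]$. Set
>
> $$w'=w+\frac1\alpha\Big(\frac{\tilde y^++y_N}2-\hat y\Big),\qquad w^+=\frac{w'+\alpha\underline y}{1+\alpha}.$$
>
> Return $S^+=(\tilde x^+,\tilde y^+,w^+)$.

> **Algorithm 1 (RAMA).**
>
> 1. Set $z_0=x^0$. Run $J$ exact epochs with center $z_0$ from $(x^0,y^0,y^0)$, and call the result $S_0$.
> 2. For $t=0,\dots,T-1$:
>    - If $q$ divides $t$, set $\hat D_t=D(S_t)$. Otherwise draw $b$ independent uniform indices and set $\hat D_t=\hat D_{t-1}+\frac1b\sum_i\big(D_i(S_t)-D_i(S_{t-1})\big)$, summing over these indices.
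>    - Set $S_{t+1}=\mathrm{Epoch}(S_t,z_t,\hat D_t)$ and $z_{t+1}=z_t+\beta(\tilde x_{t+1}-z_t)$.
> 3. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Run $J$ exact epochs with center $z_t$ from $S_t$. Return the first component $\hat x$ of the result.

When $\kappa<n$, the parameter $\alpha$ is of constant order, and the saving comes from the recursion for $\hat D_t$. When $\kappa\ge n$, all epochs are exact, and the saving comes from momentum.

The two partial gradients have different anchors. The dual noise is controlled by a Bregman divergence to $\tilde y$. The primal noise is controlled by the distance to $\hat y$, which the regularization $\lambda$ keeps small.

## 3 Theoretical Analysis of RAMA

An *oracle call* returns $f_i(x,y)$ and $\nabla f_i(x,y)$ for one index and one point. A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$. Assumptions 2.1 and 2.2 hold throughout this section. We write

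$$A_t=\mathbb E\,\mathcal E_{z_t}(S_t),\quad A_t^+=\mathbb E\,\mathcal E_{z_t}(S_{t+1}),\quad R_t=\mathbb E\|z_t-x_{z_t}\|^2,\quad V_t=\mathbb E\|\hat D_t-D(S_t)\|_*^2 .$$

### 3.1 Error of the Anchor Directions

The accumulated estimation error is a small fraction of the accumulated tracking error.

**Proposition 3.1.** $\sum_{t<T}V_t\le\frac\alpha{256}\sum_{t<T}(A_t+A_t^+)$.

### 3.2 Descent Lemmas

The main lemma states that one epoch contracts the tracking error at the accelerated rate.

**Lemma 3.2.** For fixed $S$, $z$ and $\hat D$, the output of an epoch satisfies

$$\mathbb E\,\mathcal E_z(S^+)\le\Big(1-\frac\alpha2\Big)\mathcal E_z(S)+3\|\hat D-D(S)\|_*^2 .$$

The cost of moving the center does not depend on $\kappa$.

**Lemma 3.3.** For $\theta\in(0,1]$, we have $\mathcal E_{z'}(S)\le(1+\theta)\mathcal E_z(S)+\frac8\theta\|z'-z\|^2$.

The center decreases $P$ up to the tracking error.

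**Lemma 3.4.** $\mathbb EP(z_{t+1})\le\mathbb EP(z_t)-\beta R_t+8\beta A_t^+$.

### 3.3 Complexity of RAMA

**Theorem 1.** The output of Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le5000\,\Delta/(\alpha T)$.

Counting oracle calls and restoring $L$ gives the complexity.

**Corollary 3.5.** RAMA finds an $\varepsilon$-stationary point with

$$\mathcal O\Big(\sqrt{n\kappa}\,\frac{L\Delta}{\varepsilon^2}+(n+\sqrt{n\kappa})\log\big(2\kappa(1+\Delta_y/\Delta)\big)\Big)$$

oracle calls. The hidden constant is universal.

## 4 Lower Bound for Minimax ERM

**Function and algorithm classes.** Take $\mathcal Y=\mathbb R^{d_y}$ and $(x^0,y^0)=0$. Let $\mathcal C$ be the class of instances that satisfy Assumptions 2.1 and 2.2, with $\Phi(0)-\inf\Phi\le\Delta$ and $\Delta_y=0$. Let $\mathcal C'$ be the larger class in which the individual losses need not be concave. The average remains $\mu$-strongly concave.

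A *randomized algorithm* chooses each query $(i,x,y)$, and its output $\hat x$, as a measurable function of a random seed and the previous answers. No span condition is imposed.

**Main theorems.** There are universal constants $c,C>0$ such that the following statements hold for all $n\ge2$, $L\ge\mu>0$ and $0<\varepsilon^2\le L\Delta/C$. The dimensions depend only on $n,\kappa$ and $L\Delta\varepsilon^{-2}$.

**Theorem 2.** For every randomized algorithm making at most $c(n+\sqrt{n\kappa}L\Delta\varepsilon^{-2})$ oracle calls, some instance in $\mathcal C$ has $\mathbb E\|\nabla\Phi(\hat x)\|>\varepsilon$. The instance has the form $f_i(x,y)=h_i(x)+\langle y,B_ix\rangle-\frac12\langle y,C_iy\rangle$ with $C_i\succeq\mu I$.

**Theorem 3.** For every randomized algorithm making at most $c(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta\varepsilon^{-2})$ oracle calls, some instance in $\mathcal C'$ has $\mathbb E\|\nabla\Phi(\hat x)\|>\varepsilon$.

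Theorem 2 matches Corollary 3.5 up to a constant factor once $L\Delta\varepsilon^{-2}\ge(1+\sqrt{n/\kappa})\log(2\kappa)$, and up to a factor $\log(2\kappa)$ otherwise. For $\kappa\ge\sqrt n$, Theorem 3 matches the upper bound of Zhang et al. (2021) up to logarithms.

The hard instances force the algorithm to apply a sequence of random isometries to secret vectors. Each isometry is split among the $n$ losses, and each secret is disclosed only after the previous image has been found. For $\kappa\le n$, routing an isometry through the dual variable amplifies its effect on $\Phi$ by $\sqrt\kappa$. For $\kappa\ge n$, the dual variable instead makes each piece cost about $\sqrt{\kappa/n}$ calls.

## 5 Conclusion

For individually smooth losses that are concave in the dual variable, the complexity of (1) at high accuracy is $\Theta(\sqrt{n\kappa}L\Delta\varepsilon^{-2})$. General couplings are no harder than bilinear ones, whereas nonconcave losses are polynomially harder. We have not determined whether the logarithm in the additive term of Corollary 3.5 is necessary. Our lower bounds also use high dimension and do not address fixed dimension.

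## Appendix A. Convergence Analysis of RAMA

Define $B(x;y',y)=f(x,y)+\langle\nabla_yf(x,y),y'-y\rangle-f(x,y')$. Strong concavity gives $B(x;y',y)\ge\frac\mu2\|y'-y\|^2$. Each $f_i(x,\cdot)$ is concave and $1$-smooth, so averaging the standard cocoercivity inequality gives

$$\frac1n\sum_i\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2\le2B(x;y',y).\tag{2}$$

### A.1 Proof of Proposition 2.3

Put $p=p_z(\tilde y)$, $\delta=P(z)-\Psi_z(\tilde y)$ and $\mathcal E=\mathcal E_z(S)$. Split $\delta$ at $g_z(x_z,\tilde y)$. Optimality of $y_z$ and strong convexity in $x$ give

$$\delta\ge B(x_z;\tilde y,y_z)+\tfrac12\|x_z-p\|^2 .\tag{3}$$

Hence $\|\tilde x-x_z\|^2\le2\|\tilde x-p\|^2+4\delta\le8\mathcal E$.

Both $\|\tilde y-y_z\|^2$ and $\|w-y_z\|^2$ are at most $2\kappa\mathcal E$, and so is $\|\hat y-y_z\|^2$. The $x$-components therefore contribute at most $(8+2\kappa)\mathcal E\le4\kappa\mathcal E$.

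For the $y$-components, insert $\nabla_yf_i(x_z,\tilde y)$ and use (2) and (3). They contribute at most $\kappa(2\|\tilde x-x_z\|^2+4\delta)\le20\kappa\mathcal E$. ∎

### A.2 Proof of Proposition 3.1

If $q=1$, every $V_t$ is zero. Otherwise, between two restarts, $\hat D_t-D(S_t)$ is a martingale started at zero. Apply Proposition 2.3 to $S_t$ and $S_{t+1}$, both with center $z_t$. The increment from $t$ to $t+1$ then has second moment at most

$$\frac1{bn}\sum_i\mathbb E\|D_i(S_{t+1})-D_i(S_t)\|_*^2\le\frac{48\kappa}b(A_t+A_t^+).$$

The increments are orthogonal, and each appears in at most $q-1$ of the errors. Finally, $48\kappa(q-1)/b\le\alpha/256$. ∎

### A.3 Proof of Lemma 3.2

We drop $z$ from $g,\Psi,P$ and write $y^*=y_z$. The parameters satisfy

$$\frac1{\eta N}=\lambda,\qquad\lambda\alpha^2=\frac\mu2,\qquad\frac1\lambda\le\frac\kappa2,\qquad\gamma N=128,\qquad\gamma\le\frac1{128},\qquad10\gamma\le\frac\lambda4 .$$

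Let $p=p_z(\tilde y)$, $p^+=p_z(\tilde y^+)$, $\delta=P-\Psi(\tilde y)$ and $\delta^+=P-\Psi(\tilde y^+)$. Write $\bar{\mathbb E}$ for the expectation of the average over $s\in[N]$, and set

$$X=\bar{\mathbb E}\|x_s-p\|^2,\quad X^+=\bar{\mathbb E}\|x_s-p^+\|^2,\quad\tilde X=\bar{\mathbb E}\|x_s-\tilde x\|^2,\quad Y=\bar{\mathbb E}\|y_s-\hat y\|^2 .$$

Let $(e^x,e^y)=\hat D-D(S)$, $\nabla_s=\nabla_yf(x_s,y_{s-1})$ and $B_s=B(x_s;\tilde y,y_{s-1})$. Then

$$G_s^y=\nabla_s+e^y+\xi_s,\qquad G_s^x=\nabla_xg(x_s,y_s)+e^x+\zeta_s,$$

where $\xi_s$ and $\zeta_s$ have mean zero given all earlier draws. By (2) and smoothness,

$$\bar{\mathbb E}\|\xi_s\|^2\le4\bar{\mathbb E}B_s+2\tilde X,\qquad\bar{\mathbb E}\|\zeta_s\|^2\le\tilde X+Y.\tag{4}$$

**Dual steps.** Let $y^\circ=(1-\alpha)\tilde y+\alpha y^*\in\mathcal Y$. We have $g(x_s,\tilde y)\ge\Psi(\tilde y)+\frac12\|x_s-p\|^2$ and $g(x_s,y^*)\ge P$. Expand both left-hand sides around $y_{s-1}$, and combine them with weights $1-\alpha\ge\frac12$ and $\alpha$:

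$$\begin{aligned}&P-(1-\alpha)\delta+\tfrac14\|x_s-p\|^2+\tfrac12B_s+\tfrac{\alpha\mu}2\|y_{s-1}-y^*\|^2\\&\qquad\le g(x_s,y_{s-1})+\langle\nabla_s,y^\circ-y_{s-1}\rangle\\&\qquad\le g(x_s,y_s)+\tfrac12\|y_s-y_{s-1}\|^2+\langle\nabla_s,y^\circ-y_s\rangle .\end{aligned}\tag{5}$$

We substitute $\nabla_s=G_s^y-\xi_s-e^y$ in the last term and treat the three parts in turn.

First, $y_s$ maximizes $\langle G_s^y,y\rangle-\frac\lambda2\|y-\hat y\|^2-\frac1{2\eta}\|y-y_{s-1}\|^2$ over $\mathcal Y$. Therefore

$$\begin{aligned}\langle G_s^y,y^\circ-y_s\rangle\le{}&\tfrac\lambda2\big(\|y^\circ-\hat y\|^2-\|y^\circ-y_s\|^2-\|y_s-\hat y\|^2\big)\\&+\tfrac1{2\eta}\big(\|y^\circ-y_{s-1}\|^2-\|y^\circ-y_s\|^2-\|y_s-y_{s-1}\|^2\big).\end{aligned}$$

Note that $y^\circ-\hat y=\alpha(y^*-w)$ and $y^\circ-\frac12(\tilde y^++y_N)=\alpha(y^*-w')$. Averaging, telescoping and Jensen's inequality give

$$\bar{\mathbb E}\langle G_s^y,y^\circ-y_s\rangle\le\tfrac\mu2\|w-y^*\|^2-\tfrac\mu2\mathbb E\|w'-y^*\|^2-\tfrac\lambda2Y-\tfrac1{2\eta}\bar{\mathbb E}\|y_s-y_{s-1}\|^2 .$$

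Second, $\xi_s$ is centered given $y_{s-1}$, so

$$\bar{\mathbb E}\langle\xi_s,y_s-y^\circ\rangle=\bar{\mathbb E}\langle\xi_s,y_s-y_{s-1}\rangle\le\eta\bar{\mathbb E}\|\xi_s\|^2+\tfrac1{4\eta}\bar{\mathbb E}\|y_s-y_{s-1}\|^2 .$$

Third, $y_s-y^\circ=(y_s-\hat y)+\alpha(w-y^*)$, so Young's inequality gives

$$\bar{\mathbb E}\langle e^y,y_s-y^\circ\rangle\le\tfrac\lambda4Y+\tfrac{\alpha\mu}8\|w-y^*\|^2+\tfrac{3\kappa}2\|e^y\|^2 .$$

Insert these bounds in (5) and use (4). The terms in $B_s$ and $\|y_s-y_{s-1}\|^2$ can be dropped, because $4\eta\le\frac12$. By convexity,

$$\|w'-y^*\|^2+\frac\alpha N\sum_s\|y_{s-1}-y^*\|^2\ge(1+\alpha)\|w^+-y^*\|^2.$$

We obtain

$$\begin{aligned}P-(1-\alpha)\delta-\bar{\mathbb E}g(x_s,y_s)\le{}&\tfrac\mu2\big(1+\tfrac\alpha4\big)\|w-y^*\|^2-\tfrac{\mu(1+\alpha)}2\mathbb E\|w^+-y^*\|^2\\&-\tfrac14X-\tfrac\lambda4Y+2\eta\tilde X+\tfrac{3\kappa}2\|e^y\|^2 .\end{aligned}\tag{6}$$

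**Primal steps.** Concavity gives $\frac1N\sum_sg(p^+,y_s)\le\Psi(\tilde y^+)$. By strong convexity in $x$,

$$\bar{\mathbb E}g(x_s,y_s)-\mathbb E\Psi(\tilde y^+)\le\bar{\mathbb E}\langle G_s^x-\zeta_s-e^x,x_s-p^+\rangle-\tfrac12X^+ .$$

Expanding $\|x_{s+1}-p^+\|^2$ and telescoping along each sample path gives

$$\bar{\mathbb E}\langle G_s^x,x_s-p^+\rangle\le\frac{\mathbb E\|\tilde x-p^+\|^2}{2\gamma N}+\frac\gamma2\bar{\mathbb E}\|G_s^x\|^2 .$$

The map $\nabla_xg$ is $3$-Lipschitz and vanishes at $(p^+,\tilde y^+)$. Also, $\sum_s\|y_s-\tilde y^+\|^2\le\sum_s\|y_s-\hat y\|^2$. Hence

$$\bar{\mathbb E}\|G_s^x\|^2\le18(X^++Y)+2\|e^x\|^2+\bar{\mathbb E}\|\zeta_s\|^2 .$$

The point $p^+$ depends on the noise, so the term in $\zeta_s$ does not vanish. Let $\bar\zeta=\frac1N\sum_s\zeta_s$, which satisfies $\mathbb E\|\bar\zeta\|^2=\frac1N\bar{\mathbb E}\|\zeta_s\|^2$. Then

$$\bar{\mathbb E}\langle\zeta_s,p^+-x_s\rangle=\mathbb E\langle\bar\zeta,p^+-\tilde x\rangle\le\frac\gamma2\bar{\mathbb E}\|\zeta_s\|^2+\frac{\mathbb E\|\tilde x-p^+\|^2}{2\gamma N}.$$

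Finally, $\bar{\mathbb E}\langle e^x,p^+-x_s\rangle\le2\|e^x\|^2+\frac18X^+$ and $\mathbb E\|\tilde x-p^+\|^2\le2\tilde X+2X^+$. With (4), these bounds give

$$\bar{\mathbb E}g(x_s,y_s)-\mathbb E\Psi(\tilde y^+)\le\frac{\tilde X+X^+}{64}+\gamma(\tilde X+9X^++10Y)-\frac38X^++3\|e^x\|^2 .\tag{7}$$

**Combination.** Add (6) and (7). The left-hand side becomes $\mathbb E\delta^+-(1-\alpha)\delta$. On the right, the coefficients of $Y$, $\tilde X$ and $X^+$ are at most $0$, $\frac1{32}$ and $-\frac14$, respectively. Using $\tilde X\le2X+2\|\tilde x-p\|^2$ and $X^+\ge\mathbb E\|\tilde x^+-p^+\|^2$, we get

$$\mathbb E\,\mathcal E_z(S^+)\le(1-\alpha)\delta+\tfrac1{16}\|\tilde x-p\|^2+\tfrac\mu2\big(1+\tfrac\alpha4\big)\|w-y^*\|^2+3\|(e^x,e^y)\|_*^2 .$$

The lemma follows, since $1+\frac\alpha4\le(1-\frac\alpha2)(1+\alpha)$ for $\alpha\le\frac12$. ∎

### A.4 Proofs of Lemmas 3.3 and 3.4

Let $h=z'-z$ and $p=p_z(\tilde y)$. We have $g_{z'}=g_z+2\langle z-x,h\rangle+\|h\|^2$. Evaluating the minimum that defines $P(z')$ at $x_z$ gives

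$$P(z')\le P(z)+2\langle z-x_z,h\rangle+\|h\|^2 .\tag{8}$$

The inequality $g_z(x,\tilde y)\ge\Psi_z(\tilde y)+\frac12\|x-p\|^2$ gives

$$\Psi_{z'}(\tilde y)\ge\Psi_z(\tilde y)+2\langle z-p,h\rangle-\|h\|^2 .$$

So the gap $\delta=P(z)-\Psi_z(\tilde y)$ increases by at most $2\langle p-x_z,h\rangle+2\|h\|^2$. By (3), this is at most $\theta\delta+\frac4\theta\|h\|^2$.

Strong convexity gives $\|p_{z'}(\tilde y)-p\|\le2\|h\|$. Strong monotonicity of the saddle-point conditions gives

$$\|x_{z'}-x_z\|^2+\mu\|y_{z'}-y_z\|^2\le2\langle h,x_{z'}-x_z\rangle,$$

so $\mu\|y_{z'}-y_z\|^2\le\|h\|^2$. Now apply $\|a+a'\|^2\le(1+\theta)\|a\|^2+\frac2\theta\|a'\|^2$ to the other two terms of $\mathcal E_{z'}(S)$. The total coefficient of $\|h\|^2$ is at most $(4+2+\frac32)/\theta$. This proves Lemma 3.3.

For Lemma 3.4, take $z=z_t$ and $h=\beta(\tilde x_{t+1}-z)$ in (8), and use

$$2\langle z-x_z,\tilde x_{t+1}-z\rangle=\|\tilde x_{t+1}-x_z\|^2-\|z-x_z\|^2-\|\tilde x_{t+1}-z\|^2 .$$

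Conclude with $\beta\le1$ and Proposition 2.3. ∎

### A.5 Proofs of Theorem 1 and Corollary 3.5

**Initialization.** Let $\Gamma=\|\nabla_xf(x^0,y^0)\|^2$. Smoothness of $\Phi$ and strong concavity give

$$\Gamma\le2\|\nabla\Phi(x^0)\|^2+4\kappa\Delta_y\le5\kappa(\Delta+\Delta_y).$$

For the state $(x^0,y^0,y^0)$ with center $x^0$, strong convexity gives $\|x^0-p\|^2\le\Gamma$ and $\delta\le\Delta_y+\Gamma/2$. By (3), its tracking error is at most $\frac52\delta+\frac14\Gamma\le9\kappa(\Delta+\Delta_y)$. Lemma 3.2 and the choice of $J$ then give $A_0\le\Delta$.

**Main loop.** All sums run over $t<T$. By Lemma 3.2, $A_t^+\le(1-\frac\alpha2)A_t+3V_t$. Substituting in Proposition 3.1 gives

$$\sum V_t\le\frac\alpha{64}\sum A_t,\qquad\text{and hence}\qquad\sum A_t^+\le\sum A_t .$$

Proposition 2.3 gives $\mathbb E\|z_{t+1}-z_t\|^2\le\beta^2(2R_t+16A_t^+)$. By Lemma 3.3 with $\theta=\alpha/4$,

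$$A_{t+1}\le\Big(1+\frac{3\alpha}8\Big)A_t^++\frac\alpha{1024}R_t\le\Big(1-\frac\alpha8\Big)A_t+4V_t+\frac\alpha{1024}R_t .$$

Sum this inequality and that of Lemma 3.4. Since $P(z_0)-\inf P\le\Delta$, we obtain

$$\sum A_t\le\frac{16\Delta}\alpha+\frac1{64}\sum R_t,\qquad\sum R_t\le\frac{256\Delta}\alpha+8\sum A_t .$$

Therefore $\sum R_t\le440\Delta/\alpha$ and $\sum A_t\le23\Delta/\alpha$.

**Output.** The last $J$ epochs divide the expected tracking error by at least $\kappa^2$. Recall that $\Phi$ is $2\kappa$-smooth and that $\nabla\Phi(x_z)=2(z-x_z)$. Proposition 2.3 gives

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\frac1T\sum(8R_t+64A_t)\le\frac{5000\Delta}{\alpha T}.$$

**Cost.** Take $T=\lceil5000\Delta/(\alpha\varepsilon^2)\rceil$. The main loop uses $\mathcal O(n+T(M+n/q+b))$ calls.

- If $\kappa<n$, then $\alpha\ge1/\sqrt8$ and $M+n/q+b=\mathcal O(\sqrt{n\kappa})$.
- If $\kappa\ge n$, then $\alpha\ge\sqrt{n/(8\kappa)}$ and $M+n/q+b\le2n$.

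In both cases the loop costs $\mathcal O(n+\sqrt{n\kappa}\Delta\varepsilon^{-2})$. Steps 1 and 3 cost $\mathcal O(nJ)$, which is the additive term of the corollary. ∎

## Appendix B. Proofs of Theorems 2 and 3

The notation of this appendix is independent of the parameters of RAMA. All variables consist of *blocks* in $\mathbb R^k$. The dimension $k$ is chosen last, and the number of blocks does not depend on it.

### B.1 Preliminary Results

Consider a finite set of *edges*. Each edge $e$ has an *owner* in $[n]$ and an independent Haar-distributed orthogonal matrix $U_e\in\mathbb R^{k\times k}$. A *path* is a sequence $(e_1,\dots,e_N)$ of distinct edges. A finite set $\mathcal P$ of paths defines the isometry

$$Vu=|\mathcal P|^{-1/2}\big(U_{e_N}\cdots U_{e_1}u\big)_{(e_1,\dots,e_N)\in\mathcal P}.$$

**Definition B.1.** Let $\nu,\ell\in(0,1]$ and let $m\ge1$ be an integer. A *link* with modulus $\nu$, strength $\ell$ and delay $m$ consists of such a set $\mathcal P$ and quadratic forms $q_1,\dots,q_n$ in $(u,v,y)$, with $u\in\mathbb R^k$ and $v\in(\mathbb R^k)^{\mathcal P}$, that satisfy the following conditions.

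1. The Hessian of $q_i$ has norm at most $20$. The matrices enter $q_i$ only through one term $c_e\langle a'_e,U_ea_e\rangle$ for each edge owned by $i$, where $a_e,a'_e$ are blocks of $(u,v,y)$ and $c_e$ is a constant.
2. The average $\bar q$ is $\nu$-strongly concave in $y$, and $\max_y\bar q=\ell\,Q(v-Vu)$ for a quadratic form $Q\ge\frac14\|\cdot\|^2$.
3. For every sequence in $[n]^m$, at most half of the paths have their sequence of owners as a subsequence.

The link is *concave* if each $q_i$ is $\nu$-strongly concave in $y$.

Long links will be built from the following identity.

**Lemma B.2.** Let $W_0,\dots,W_N$ be linear isometries and $V=W_N\cdots W_0$. Let $\lambda>0$, let $r\in(0,1)$ satisfy $r^2\le2r^N$, and put $\ell=r^N/4$. For $y=(y_0,\dots,y_N)$, define

$$\Lambda(y)=(1-r^2)\|y_0\|^2+\sum_{t=1}^N\|y_t-rW_ty_{t-1}\|^2,$$

$$F(u,v,y)=\sqrt{\lambda(1-r^2)}\Big(\tfrac14\langle v,y_N\rangle-\langle W_0u,y_0\rangle\Big)+\tfrac{\ell-1}2\|u\|^2+\tfrac{\ell-1/16}2\|v\|^2 .$$

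Then $(1-r)^2\|y\|^2\le\Lambda(y)\le4\|y\|^2$. Moreover, $\max_y\{F-\frac\lambda2\Lambda\}=\ell Q(v-Vu)$ for a quadratic form $Q\ge\frac14\|\cdot\|^2$.

*Proof.* For the bounds on $\Lambda$, expand the squares and use $2|\langle y_t,W_ty_{t-1}\rangle|\le\|y_t\|^2+\|y_{t-1}\|^2$.

Change variables to $\omega_0=\sqrt{1-r^2}\,y_0$ and $\omega_t=y_t-rW_ty_{t-1}$, so that $\Lambda=\sum_t\|\omega_t\|^2$. With $Z_t=W_N\cdots W_{t+1}$ and $Z_N=I$,

$$y_N=\frac{r^N}{\sqrt{1-r^2}}Z_0\omega_0+\sum_{t=1}^Nr^{N-t}Z_t\omega_t .$$

The weights $\pi_0=r^{2N}$ and $\pi_t=(1-r^2)r^{2(N-t)}$, for $t\ge1$, sum to one. Maximizing over each $\omega_t$ separately gives

$$\max_y\Big\{F-\frac\lambda2\Lambda\Big\}=\frac\ell2\|v-Vu\|^2-\frac1{32}\sum_{t<N}\pi_t\|(I-Z_tZ_t^\top)v\|^2 .$$

The range of $V$ lies in that of $Z_t$, so $v$ can be replaced by $v-Vu$ in the sum. Finally, $\sum_{t<N}\pi_t=r^2\le8\ell$. ∎

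**Lemma B.3.** Let $K=1/\nu\ge1$ and $n\ge2$. There is a concave link with $\ell m=\Omega(\sqrt{nK})$, and a link with $\ell m=\Omega(\min\{\sqrt nK,n^{3/4}\sqrt K\})$. In both cases, $\ell\ge\frac18$ or $m\le n$.

*Proof.* **Concave link for $K\le4n$.** Take $n$ one-edge paths, the $i$-th owned by $i$. Let $m=\lfloor n/2\rfloor$, $\ell=\frac14\sqrt{K/n}\le\frac12$ and

$$q_i=\tfrac14\langle v^{(i)},U_iy\rangle-\sqrt\nu\langle u,y\rangle-\tfrac\nu2\|y\|^2+\tfrac{\ell-1}2\|u\|^2+\tfrac{\ell-\ell^2}2\|v\|^2 .$$

The coupling terms average to $\sqrt\nu\langle y,\ell V^\top v-u\rangle$. Hence

$$\max_y\bar q=\tfrac\ell2\|v-Vu\|^2-\tfrac{\ell^2}2\|(I-VV^\top)(v-Vu)\|^2,$$

which gives condition 2.

**Concave link for $K>4n$.** Apply Lemma B.2 with $\lambda=1/n$, $N=\lfloor\frac12\sqrt{K/n}\rfloor$ and $r=1-\frac1{2N}$. Then $r^N\ge\frac12$ and $(1-r)^2\ge n\nu$.

Take $n$ disjoint paths of length $N$, the $i$-th owned entirely by $i$. Set $W_0u=(u/\sqrt n)_{i\in[n]}$ and $W_t=\mathrm{diag}(U_{1,t},\dots,U_{n,t})$. The form $\Lambda$ splits over the paths as $\sum_i\Lambda_i(y^{(i)})$. Define

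$$q_i=F-\tfrac12\big(\Lambda_i(y^{(i)})-n\nu\|y^{(i)}\|^2\big)-\tfrac\nu2\|y\|^2 .$$

Each $q_i$ is $\nu$-strongly concave, and $\bar q=F-\frac\lambda2\Lambda$. Completing path $i$ requires $N$ occurrences of $i$, so $m=\lfloor nN/2\rfloor$ satisfies condition 3.

**General link.** Take the complete $n$-ary tree of depth $N$, with its root-to-leaf paths. The edge from a node $a$ to its $i$-th child $ai$ is owned by $i$. The vector $y_t$ has one block for each node of depth $t$. Set $W_0=I$ and $(W_ty_{t-1})_{ai}=U_{ai}y_a/\sqrt n$.

Obtain $q_i$ from $F-\frac\lambda2\Lambda$ by replacing the cross term $\lambda r\sum_t\langle y_t,W_ty_{t-1}\rangle$ with

$$\lambda r\sqrt n\sum_a\langle y_{ai},U_{ai}y_a\rangle .$$

Then $\bar q=F-\frac\lambda2\Lambda$. Each node meets at most two edges owned by $i$, so the new term has Hessian norm at most $2\lambda r\sqrt n$. Choose the parameters as follows.

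- If $K\ge4\sqrt n$, take $\lambda=n^{-1/2}$, $N=\lfloor\frac12\sqrt{\lambda K}\rfloor$ and $r=1-\frac1{2N}$.
- If $K<4\sqrt n$, take $\lambda=4/K$, $N=1$ and $r=K/(8\sqrt n)$.

In both cases $\lambda\le4$, $\lambda r\sqrt n\le1$, $\lambda(1-r)^2\ge\nu$ and $r^2\le2r^N$.

Let $m=\max\{N,\lfloor nN/6\rfloor\}$. A sequence of length $m$ has at most $\binom mN$ subsequences of length $N$. This number is either $1$ or at most $(\mathrm en/6)^N$, so it is at most $n^N/2$. ∎

We also need the following standard property of the Haar measure.

**Lemma B.4.** Let a Haar matrix $U$ be accessed through adaptively chosen products $Ua$ and $U^\top a'$. Let $A$ be the span of the vectors $a$ and $U^\top a'$ so far. Given the history, the restriction of $U$ to $A^\perp$ is a uniformly distributed isometry onto $(UA)^\perp$.

*Proof.* Use induction on the number of products. A new product reveals either nothing or the image or preimage of one unit vector under the restricted isometry. Conditioned on that information, a uniform isometry remains uniform between the orthogonal complements. ∎

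### B.2 The Hard Instance

Take $T$ independent copies of a link, with forms $q_i^j$ and isometries $V_j$. Take independent uniform unit vectors $\phi_1,\dots,\phi_T\in\mathbb R^k$, and put $\theta_j=V_j\phi_j$.

Let $H(u)=\sqrt{1+\|u\|^2}$. Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. For $x=(u_j,v_j)_{j\le T}$, define the gates $s_0=1$ and $s_j=\chi(\|v_j-\theta_j\|^2)$. With one dual variable $y^j$ per copy, set

$$f_i(x,y)=\sum_{j=1}^Tq_i^j(u_j,v_j,y^j)+\ell\sum_{j=1}^T\Big[H(u_j)+s_{j-1}\big(H(u_j-\phi_j)-H(u_j)-1\big)\Big].\tag{9}$$

The factor multiplying $s_{j-1}$ lies in $[-2,0]$. This factor, the gate and $H$ all have universally bounded first and second derivatives. Different brackets involve disjoint variables. Hence each $f_i$ is $L_0$-smooth for a universal constant $L_0\ge1$.

The value function $\Phi$ is obtained by replacing $q_i^j$ with $\ell Q_j(v_j-V_ju_j)$. Each bracket is nonnegative, and is at most $1$ at the origin. So $\Phi(0)-\inf\Phi\le\ell T$. The inner maximizer at $x=0$ is $y=0$.

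**Lemma B.5.** If $\|v_T-\theta_T\|>\frac14$, then $\|\nabla\Phi(x)\|\ge\ell/48$.

*Proof.* Let $j$ be the first index with $\|v_j-\theta_j\|>\frac14$, so that $s_{j-1}=1$. Put $a=\|u_j-\phi_j\|$ and $a'=\|v_j-V_ju_j\|$. Then $\frac14<\|v_j-\theta_j\|\le a+a'$.

Differentiate $\Phi$ in the direction $(u_j-\phi_j,v_j-\theta_j)$, whose norm is at most $2a+a'$. The gate $s_j$ does not increase in this direction and multiplies a nonpositive factor, so its contribution is nonnegative. Therefore

$$\|\nabla\Phi(x)\|\ge\ell\,\frac{a'^2/2+a^2/\sqrt{1+a^2}}{2a+a'} .$$

If $a'\ge a$, the fraction is at least $a'/6\ge\frac1{48}$. Otherwise $a>\frac18$, and it is at least $a/(3\sqrt{1+a^2})\ge\frac1{48}$. ∎

**Lemma B.6.** For $k$ large enough, every randomized algorithm making at most $Tm$ calls outputs a point with $\|v_T-\theta_T\|>\frac12$, with probability at least $\frac34$.

*Proof.* Pad the run to $Tm$ calls, and regard the output as query point number $Tm+1$. Split the calls into $T$ phases of length $m$. Consider the *simulated run* in which calls of phase $j$ are answered with the gates $s_l$, $l\ge j$, replaced by zero. We show that, with probability at least $\frac34$, its query points satisfy

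$$\|v_j^\tau-\theta_j\|>\tfrac12\qquad\text{for all }j\le T\text{ and }\tau\le jm+1.\tag{10}$$

On this event, every removed gate vanishes near the point queried. The true and simulated runs then coincide by induction, which proves the lemma.

**Setup.** Fix $j$. The first $j$ phases do not use $\theta_j$, so they access the matrices of copy $j$ only through the products $U_ea_e$ and $U_e^\top a'_e$. The first $j-1$ phases do not use $\phi_j$.

For $\tau\le jm+1$, let $\mathcal K_\tau\subseteq\mathbb R^k$ be the span of all blocks of query points $1,\dots,\tau$ and of all these products from calls $1,\dots,\tau-1$. Its dimension is at most a number $d_0$ that does not depend on $k$.

Fix a path $(e_1,\dots,e_N)$ of copy $j$, and put $\psi_0=\phi_j$ and $\psi_t=U_{e_t}\psi_{t-1}$. For $U=U_{e_t}$, let $A_\tau\subseteq\mathcal K_\tau$ be the subspace of Lemma B.4 just before call $\tau$.

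If call $\tau$ uses $U$, reveal the forward product first. The enlarged subspace still lies in $\mathcal K_\tau$. The transposed product then adds at most one orthogonal unit vector $\zeta_\tau$. Set $\zeta_\tau=0$ if none is added.

**A good event.** Consider the quantities

$$\|\Pi_{\mathcal K_{(j-1)m+1}}\psi_0\|,\qquad|\langle\zeta_\tau,\psi_{t-1}\rangle|\quad(\tau\le jm),\qquad\|\Pi_{\mathcal K_\tau}U\Pi_{A_\tau^\perp}\psi_{t-1}\|\quad(\tau\le jm+1).\tag{11}$$

Each has second moment at most $d_0/(k-d_0)$. For the first, this follows from independence.

For the other two, condition on all randomness except $U$, and on the products with $U$ revealed so far. This fixes $\psi_{t-1}$ and $\mathcal K_\tau$. By Lemma B.4, a nonzero $\zeta_\tau$ is, up to sign, uniform on the unit sphere of a subspace of dimension at least $k-d_0$. Likewise, $U\Pi_{A_\tau^\perp}\psi_{t-1}$ is uniform on a sphere of radius at most $1$ in such a subspace.

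The number of quantities (11), over all copies, paths, $t$ and $\tau$, does not depend on $k$. By Markov's inequality and a union bound, for large $k$ they are all at most $\delta=1/(4N+2)$ with probability at least $\frac34$. We work on this event.

**Progress along a path.** Let $\sigma_0=(j-1)m+1$. Let $\sigma_t$ be the first call of phase $j$ after $\sigma_{t-1}$ that queries the owner of $e_t$, with $\sigma_t=\infty$ if there is none. We claim that

$$\|\Pi_{\mathcal K_\tau}\psi_t\|\le(2t+1)\delta\qquad\text{for }\tau\le\min\{\sigma_t,jm+1\}.$$

The case $t=0$ follows from (11). Let $t\ge1$, and let $\tau'$ be the last call before $\tau$ that uses $U=U_{e_t}$. Since $\tau\le\sigma_t$, we have $\tau'\le\sigma_{t-1}$. By induction,

$$\|\Pi_{A_\tau}\psi_{t-1}\|\le\|\Pi_{\mathcal K_{\tau'}}\psi_{t-1}\|+|\langle\zeta_{\tau'},\psi_{t-1}\rangle|\le2t\delta .$$

If there is no such call, then $A_\tau=\{0\}$ and the same bound holds. Now write $\psi_t=U\Pi_{A_\tau}\psi_{t-1}+U\Pi_{A_\tau^\perp}\psi_{t-1}$ and use (11). This proves the claim.

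**Conclusion.** By condition 3, at least half of the paths have $\sigma_N=\infty$. For these paths, $\|\Pi_{\mathcal K_\tau}\psi_N\|\le\frac12$ for all $\tau\le jm+1$. The corresponding block of $\theta_j$ is $|\mathcal P|^{-1/2}\psi_N$, whereas every block of $v_j^\tau$ lies in $\mathcal K_\tau$. Hence $\|v_j^\tau-\theta_j\|^2\ge\frac12\cdot\frac34>\frac14$, which is (10). ∎

### B.3 Main Proof

**The term $n$.** Let $\sigma$ be uniform on $\{\pm1\}^n$. On $\mathbb R^n\times\mathbb R$, take

$$f_i(x,y)=\tfrac L2\|x\|^2-4\varepsilon\sqrt n\,\sigma_ix_i-\tfrac\mu2y^2 .$$

The initial gap is $8\varepsilon^2/L\le\Delta$, and $\nabla\Phi(x)=Lx-4\varepsilon\sigma/\sqrt n$. After at most $n/2$ calls, at least $n/2$ signs are unseen and remain uniform. Pair each assignment of these signs with its opposite. The triangle inequality gives $\mathbb E\|\nabla\Phi(\hat x)\|\ge4\varepsilon/\sqrt2>\varepsilon$.

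**The leading term.** Suppose first that $\kappa\ge L_0$. Take a link of modulus $\nu=L_0/\kappa$ from Lemma B.3: the concave one for Theorem 2, and the general one for Theorem 3. Rescale (9) to

$$\frac{L\rho^2}{L_0}f_i\Big(\frac x\rho,\frac y\rho\Big),\qquad\rho=\frac{96L_0\varepsilon}{L\ell},\qquad T=\Big\lfloor\frac{\ell L\Delta}{96^2L_0\varepsilon^2}\Big\rfloor .$$

The rescaled losses are $L$-smooth, the modulus of strong concavity is $\mu$, and the initial gap is at most $\Delta$.

If $T\ge1$, Lemmas B.5 and B.6 show that after at most $Tm$ calls, $\|\nabla\Phi(\hat x)\|\ge2\varepsilon$ with probability at least $\frac34$. The expected gradient norm over the random instance therefore exceeds $\varepsilon$, and the same holds for some fixed instance. Moreover, $Tm=\Omega(\ell mL\Delta\varepsilon^{-2})$, which is the required order by Lemma B.3.

Take $C=8\cdot96^2L_0$. If $T=0$, then $\ell<\frac18$, so $m\le n$. In that case $\ell mL\Delta\varepsilon^{-2}=\mathcal O(n)$, and the first construction already gives the bound.

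If $\kappa<L_0$, use $n$ one-edge paths and no dual variable, with

$$q_i=\tfrac\ell2(\|u\|^2+\|v\|^2)-\langle v^{(i)},U_iu\rangle,\qquad\ell=n^{-1/2},\qquad m=\lfloor n/2\rfloor .$$

Then $\bar q=\frac\ell2\|v-Vu\|^2$. Argue as above, and append the term $-\frac\mu2y^2$ after rescaling. Here $\ell m=\Omega(\sqrt n)$, which is the required order because $\kappa$ is bounded.

The larger of the two lower bounds is at least half their sum. This proves Theorems 2 and 3. ∎
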